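# Minimum Norm Bias in Regression from a Loss that Couples the Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** On underdetermined least squares, both steepest descent and gradient descent on a matrix factorization can miss the interpolant of minimum norm. We ask whether a different regression loss can repair this. No convex differentiable loss that is a sum over examples can. A single dataset defeats all such losses for $\ell_p$ steepest descent, and another defeats them by an arbitrarily large factor for matrix factorization. A simple convex loss that couples the examples does succeed. It depends only on the predictions and labels, and it equals the squared loss near its unique root. Under this loss, to any prescribed accuracy and on arbitrary data, steepest descent minimizes its own norm, factorized gradient descent minimizes the nuclear norm, and wide smooth two-layer networks minimize the variation norm.

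## 1 Introduction

When many parameters fit the training data, the optimization algorithm decides which of them is learned. Gunasekar et al. (2018) found that how well this choice can be described depends on the type of loss. For the exponential loss on separable data, steepest descent maximizes the margin in its own norm. Under convergence assumptions, gradient descent on a matrix factorization reaches a stationary point of the factorized nuclear norm margin problem. These results were later extended to homogeneous networks (Lyu and Li, 2020) and, again assuming convergence, to global optimality for wide two-layer networks (Chizat and Bach, 2020).

Regression losses, which have a unique finite root, behave worse. Gunasekar et al. (2018) showed numerically that $\ell_{4/3}$ steepest descent misses the minimum norm interpolant even with infinitesimal steps. The same failure was known for coordinate descent (Efron et al., 2004). Factorized gradient flow from small initialization was conjectured to minimize the nuclear norm (Gunasekar et al., 2017). There are positive results for commuting measurements in that paper, and under restricted isometry in Li et al. (2018). In general the conjecture is false (Li et al., 2021; see also Razin and Cohen, 2020). Known remedies add a regularizer, or change the algorithm or the parameterization (Wu and Rebeschini, 2021; Chou et al., 2024).

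These counterexamples use the squared loss. All losses with a unique root have the same global minima, and mirror descent selects the same one for all of them. For the two algorithms above, however, the limit can depend on the loss. So is the failure inherent in regression, or is it a defect of the squared loss? *Is there a loss with a unique finite root under which these algorithms, unchanged, find the minimum norm interpolant?*

The answer depends on whether the loss treats the examples separately. Section 2 rules out sums of per-example losses, with counterexamples that do not depend on the loss. Section 3 introduces a coupled loss and shows that it works for steepest descent in every norm. Section 4 shows that the same loss makes the conclusion of the nuclear norm conjecture true, to any prescribed accuracy, for arbitrary measurements. The result holds with finite step-sizes and extends to wide networks. Proofs are in the appendices.

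## 2 Losses that Are Sums over Examples

Let $y\in\mathbb R^N\setminus\{0\}$ be the labels and $u\in\mathbb R^N$ the predictions. We write $|\cdot|$ for the Euclidean norm. Parameters with $u=y$ are called *interpolants*, and we always assume that one exists. For a convex loss $L(u)$, the letter $r$ denotes an element of $-\partial L(u)$. For the squared loss, $r=y-u$.

**Property 1 (Per-example losses).** $L(u)=\sum_n\ell(u_n,y_n)$, where $\ell(\cdot,y_n)$ is convex, differentiable and nonnegative, and vanishes exactly at $y_n$.

### 2.1 Steepest descent

Let $u=Xw$, where $X$ has rows $x_n$, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_\star$. A *steepest descent flow* is a locally absolutely continuous curve with $w(0)=0$ such that, for almost every $t$ and some $r\in-\partial L(Xw(t))$,
$$\langle \dot w,X^\top r\rangle=\|\dot w\|^2=\|X^\top r\|_\star^2. \tag{1}$$
Our results hold for every such curve, so ties may be broken arbitrarily. Let $w^*$ be an interpolant of minimum norm.

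**Theorem 1.** *For every $p\in[1,\infty)$ with $p\ne2$, there are a dataset of two examples in $\mathbb R^3$ and a constant $c_p>0$ with the following property. For every per-example loss, if an $\ell_p$ steepest descent flow converges to an interpolant $w_\infty$, then*
$$\|w_\infty\|_p\ge(1+c_p)\|w^*\|_p .$$
*One can take $c_1=2/5$.*

The dataset and the gap are fixed before the loss is chosen. Tuning the loss to the data therefore does not help, and neither does taking a limit of losses.

### 2.2 Matrix factorization

Now let $u_n=\langle X_n,W\rangle$ with $W=UU^\top$, and run gradient flow on $U$. Write $\|\cdot\|_*$ for the nuclear norm.

**Theorem 2.** *For every $K$, there are a dataset of two symmetric $3\times3$ matrices and an $\alpha_0>0$ with the following property. For every per-example loss and every $0<\alpha<\alpha_0$, if gradient flow from $U(0)=\alpha I$ converges to an interpolant $W_\infty$, then $\|W_\infty\|_*$ is at least $K$ times the least nuclear norm of a p.s.d. interpolant.*

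**Remark 1.** Theorem 2 and the case $p=1$ of Theorem 1 use only that $L$ is $C^1$ and that $r_n=-\partial_nL(u)$ has the sign of $y_n-u_n$. They therefore cover reweighted examples and many nonconvex losses. A smooth loss with a unique stationary point can succeed only by violating this sign condition.

## 3 A Loss that Couples the Examples

Dividing the data and labels by $|y|$, we assume from now on that $|y|=1$. For $\rho\in(0,1)$, define
$$L_\rho(u)=\tfrac12|u-y|^2-\tfrac12(\rho-|u|)_+^2,\qquad \varepsilon:=L_\rho(0)=\tfrac12(1-\rho^2). \tag{2}$$
Expanding the squares gives
$$L_\rho(u)=\varepsilon-m(u)+\tfrac12(|u|-\rho)_+^2,\qquad m(u):=\langle y,u\rangle-\rho|u| . \tag{3}$$
Thus $L_\rho$ is convex, and it is differentiable except at $u=0$. It equals the squared loss near $y$, which is its unique root. Up to an affine term, it is the reverse Huber function (Owen, 2007) of $|u|$.

Call a state *outer* if $|u|\ge\rho$ and *inner* otherwise. At outer states $r=y-u$. At nonzero inner states $r=y-\rho u/|u|$, so the predictions are stretched to length $\rho$ before the residual is computed. An example that is being fitted faster than the others is then held back, even if it has not reached its label. At every inner state, including $u=0$,
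$$|r-y|\le\rho,\qquad\text{and hence}\qquad\langle r,y\rangle\ge1-\rho>\varepsilon. \tag{4}$$
Petrova (2016) also rescales the current fit, as an extra step in a greedy algorithm. Here the parameters are never rescaled.

### 3.1 Steepest descent

Let $\sigma=\min\{\|X^\top v\|_\star: v\in\operatorname{range}X,\ |v|=1\}>0$.

**Theorem 3.** *For any realizable dataset and any norm, every steepest descent flow on $L_\rho$ converges to an interpolant $w_\infty$, and*
$$\|w_\infty\|\le\int_0^\infty\|\dot w\|\,dt\le\|w^*\|+\sqrt{2\varepsilon}/\sigma .$$

As $\rho\to1$, the limit approaches the set of minimum norm interpolants. The loss does not refer to the norm. The same $L_\rho$ yields the minimum $\ell_1$ norm under coordinate descent, the minimum $\ell_\infty$ norm under sign descent, and the minimum operator norm under spectral descent.

### 3.2 Finite step-sizes

For linear models, a quadratic coupled loss also works, and it allows finite steps. Let
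$$Q_\rho(u)=\tfrac12|u-y|^2-\tfrac{\rho^2}2\langle y,u-y\rangle^2,\qquad B=\max_{\|w\|\le1}|Xw|.$$
Consider the updates $w_{k+1}=w_k+\eta\Delta_k$ from $w_0=0$, where $\Delta_k$ satisfies (1) in place of $\dot w$.

**Proposition 4.** *For $0<\eta\le1/B^2$, steepest descent on $Q_\rho$ converges to an interpolant with*
$$\|w_\infty\|\le\frac{\sqrt{\|w^*\|^2+2\varepsilon/\sigma^2}}{1-\eta B^2/2}.$$

Note that $Q_\rho$ is the ordinary squared loss of the equivalent system $SXw=Sy$, where $S=I-(1-\sqrt{2\varepsilon})yy^\top$.

## 4 Gradient Descent on Factorized Parameterizations

Let $u_n=\langle X_n,UV^\top\rangle$ with $U\in\mathbb R^{d_1\times k}$ and $V\in\mathbb R^{d_2\times k}$. We say that $(\bar U,\bar V)$ has *full rank* if the matrix obtained by stacking $\bar U$ on $\bar V$ has rank $d_1+d_2$. A Gaussian initialization with $k\ge d_1+d_2$ has full rank almost surely. If $u=0$, gradient descent may use any subgradient of $L_\rho$.

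**Theorem 5.** *For any realizable dataset, there are $C,a>0$ and $\rho_0<1$ such that the following holds. For every $\rho\in[\rho_0,1)$ and every full rank $(\bar U,\bar V)$, there are $\alpha_0,\eta_0>0$ such that, for all $0<\alpha\le\alpha_0$ and $0<\eta\le\eta_0$, gradient descent on $L_\rho$ from $(\alpha\bar U,\alpha\bar V)$ with step-size $\eta$ converges to an interpolant $W_\infty=U_\infty V_\infty^\top$ with*
$$\|W_\infty\|_*\le(1+C\varepsilon^a)\,\min\{\|W\|_*:\ \langle X_n,W\rangle=y_n\text{ for all }n\}.$$
*The same holds for gradient flow.*

*The statement also holds for $W=UU^\top$, with $\bar U$ of full row rank and the minimum taken over p.s.d. interpolants, provided that gradient flow brings the loss below $L_\rho(0)$ for arbitrarily small $\alpha$.*

**Remark 2.** The proviso in the symmetric case is weaker than convergence to zero loss, which the conjecture of Gunasekar et al. (2017) assumes. It holds automatically if some linear combination of the $X_n$ is positive definite. It also holds on the dataset of Theorem 2. On that dataset, therefore, every per-example loss is off by a factor $K$, while $L_\rho$ is asymptotically optimal.

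The argument applies to other two-layer models. Let $\phi(z)\in\mathbb R^N$ list the outputs on the training inputs of a neuron with weights $z\in\mathbb R^D$.

**Property 2 (Smooth homogeneous neurons).** $\phi$ is semialgebraic, its Jacobian $D\phi$ is $\beta$-Lipschitz, and $\phi(sz)=s^2\phi(z)$ for $s\ge0$.

One example is a pair of squared ReLUs, $\phi(v,v')_n=\langle v,x_n\rangle_+^2-\langle v',x_n\rangle_+^2$. Another, for any $\tau>0$, is the smoothed ReLU
$$\phi(s,v)_n=\tfrac s2\Big(\langle v,x_n\rangle+\sqrt{\langle v,x_n\rangle^2+\tau^2(s^2+|v|^2)}\Big).$$
A network of width $M$ predicts $u=\frac1M\sum_j\phi(z_j)$ and is trained by $z_j\leftarrow z_j+\eta D\phi(z_j)^\top r$. The least variation norm of an interpolant is
$$R^*=\inf\Big\{\textstyle\int|z|^2d\nu:\ \nu\text{ a probability measure with }\int\phi\,d\nu=y\Big\}.$$

**Theorem 6.** *Assume Property 2 and $R^*<\infty$. Let $\bar z_1,\bar z_2,\dots$ be i.i.d. from a law with full support, finite second moment and $\mathbb E\phi(\bar z_1)=0$. There are $C,a>0$ and $\rho_0<1$ such that, for every $\rho\in[\rho_0,1)$, there are $\alpha_0,\eta_0>0$ for which the following holds almost surely. For all large $M$, all $0<\alpha\le\alpha_0$ and all $0<\eta\le\eta_0$, gradient descent on $L_\rho$ from $z_j=\alpha\bar z_j$ converges to an interpolant with*
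$$\tfrac1M\textstyle\sum_j|z_j|^2\le(1+C\varepsilon^a)R^* .$$
*The same holds for gradient flow.*

Standard Gaussian initialization meets the hypotheses in both examples. Theorem 6 is a regression counterpart of the theorem of Chizat and Bach (2020), with convergence proved rather than assumed.

**Why the loss works.** Near the origin, a smooth loss is approximately linear in $u$. Small weights therefore align with the directions that correlate best with one fixed residual (Maennel et al., 2018; Kumar and Haupt, 2024). For matrices, this starts the greedy low-rank dynamics of Li et al. (2021).

In contrast, $L_\rho$ is conical near the origin, and its residual responds to the direction of $u$ at every scale. While the weights $\theta$ are small, the flow has time to maximize $m(u)/\|\theta\|^2$, which plays the role of a normalized margin. A minimum norm interpolant attains the value $(1-\rho)/R^*$. We show that the flow asymptotically does at least as well, and that almost none of this margin is lost when the predictions grow to full size.

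## 5 Summary

Having a finite root does not prevent a loss from producing a minimum norm bias. What prevents it, in the cases of Section 2, is treating each example separately. Once the loss compares the direction of the whole prediction vector with that of the labels, each algorithm we considered approaches the minimum of the norm associated with its geometry.

The guarantees have limits. Optimality is exact only as $\rho\to1$, and the value of $\rho$ needed for a given accuracy depends on the data. We do not quantify $\alpha_0$, $\eta_0$ or the required width, and Property 2 excludes the unsmoothed ReLU. It also remains open to characterize all the coupled losses that have this effect.

## Appendix A: Losses that Are Sums over Examples

All three constructions have $y=(1,1)$, so $r_n$ has the sign of $1-u_n$. In each we verify two facts.

- **(T1)** During the initial period in which $u_1,u_2<1$, the difference $u_1-u_2$ is positive and bounded away from zero after any positive time.
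- **(T2)** Near a state with $u_1=1>u_2$ we have $\dot u_1>0$. Near a state with $u_1>1=u_2$ we have $\dot u_2<0$.

By (T1), a flow that converges to an interpolant ends its initial period at a finite time $t_1$, with $u_1=1>u_2$. The flow stops if it reaches $u=y$, because the loss is nonincreasing. By (T2), it cannot leave the quadrant $u_1\ge1\ge u_2$ through any other boundary point. Hence
$$r_1,r_2>0\ \text{ for }t<t_1,\qquad r_1\le0\le r_2\ \text{ for }t\ge t_1. \tag{5}$$

### A.1 Proof of Theorem 1 for $1<p<\infty$

Let $q=p/(p-1)$, and apply $\varphi(s)=\operatorname{sign}(s)|s|^{q-1}$ to vectors coordinatewise. By (1), $\dot w$ is a positive multiple of $\varphi(g)$, where $g=X^\top r$. Set
$$x_1=\frac{(2,-1,0)}{2^q-1},\qquad z=\frac{(2,1,1)}{2^q+2},\qquad x_2=\frac{x_1+z}2,\qquad w^*=(2^{q-1},1,1).$$
Then $w^*$ interpolates, every interpolant satisfies $\langle z,w\rangle=1$, and $w^*$ is a positive multiple of $\varphi(z)$. By the equality case of Hölder's inequality, $w^*$ is the unique interpolant of minimum norm.

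**Step 1: (T1) and (T2).** Let $g_s=z+s(x_1-z)$. The function $s\mapsto\frac1q\|g_s\|_q^q$ is strictly convex. Its derivative is $2\langle x_1-x_2,\varphi(g_s)\rangle$, which vanishes at $s=0$ and is therefore positive for $s>0$.

In the initial period, $g$ is a positive multiple of $g_s$ with $s=(r_1+r_2/2)/(r_1+r_2)\in(1/2,1)$. So $u_1-u_2$ strictly increases from $0$, which gives (T1).

If $r_1=0<r_2$, then $g$ is a positive multiple of $x_2=g_{1/2}$, and $\langle x_1,\varphi(x_2)\rangle>\langle x_2,\varphi(x_2)\rangle>0$. If $r_1<0=r_2$, then $\dot u_2$ is a negative multiple of $\langle x_1+z,\varphi(x_1)\rangle$. This inner product is positive, because $\langle z,\varphi(x_1)\rangle$ is a positive multiple of $2^q-1$. Continuity gives (T2).

**Step 2: a monotone linear functional.** Let $\xi(w)=\operatorname{sign}(q-2)\,(2^{1-q}w_1+w_2-2w_3)$, so that $\xi(w^*)=0$. We can write $g=(2(\lambda+\mu),\lambda-\mu,\lambda)$, where
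$$\lambda=\frac{r_2}{2(2^q+2)},\qquad \mu=\frac{r_1+r_2/2}{2^q-1}.$$
Then
$$\xi(\varphi(g))=\operatorname{sign}(q-2)\,\big[\varphi(\lambda+\mu)+\varphi(\lambda-\mu)-2\varphi(\lambda)\big].$$
The bracket is even in $\mu$, and it vanishes if $\lambda=0$ or $\mu=0$. For distinct $\lambda,\mu>0$, its derivative in $\mu$ is $(q-1)(|\lambda+\mu|^{q-2}-|\lambda-\mu|^{q-2})$, which has the sign of $q-2$. Thus $\xi(\varphi(g))\ge0$ when $\lambda\ge0$, with strict inequality when $\lambda>0$ and $\mu\ne0$. By (5), $\xi(w(t))$ never decreases.

**Step 3: a gap independent of the loss.** For $t<t_1$ we have $u_1\ge u_2$. Convexity of $\ell(\cdot,1)$ gives $r_1\le r_2$, so $s\in[1/2,3/4]$. By Step 2 and compactness, there is a $c>0$, depending only on $p$, such that $\xi(\varphi(g_s))\ge c\langle x_1,\varphi(g_s)\rangle$ on this interval. Integrating in time gives $\xi(w(t_1))\ge c\,u_1(t_1)=c$.

So $w_\infty$ lies in the closed set $\{w:Xw=y,\ \xi(w)\ge c\}$. This set does not depend on the loss and does not contain $w^*$. The least norm on it is attained, and therefore exceeds $\|w^*\|_p$. ∎

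### A.2 Proof of Theorem 1 for $p=1$

Take $x_1=(5,3,5)$ and $x_2=(4,3,3)$, so that
$$g=X^\top r=(5r_1+4r_2,\ 3r_1+3r_2,\ 5r_1+3r_2).$$
By (1), only coordinates that maximize $|g_j|$ move, each in the direction of $g_j$.

In the initial period only $w_1$ moves. This gives (T1) and $w(t_1)=(1/5,0,0)$. Near a state with $r_1=0<r_2$, only $w_1$ moves, and it increases. Near a state with $r_1<0=r_2$, only $w_1$ and $w_3$ can move, and they decrease. This gives (T2). It also shows that a state of the second kind cannot be reached from $u_2\le1$.

Hence $r_2>0$ until the flow stops, and so $g_3=g_1-r_2<g_1$. Whenever $g_1<0$, the first coordinate is not a maximizer. Thus $w_1$ never decreases, and $w_1\ge1/5$ in the limit.

The interpolants are $(s,\ \frac13-\frac{5s}6,\ -\frac s2)$ for $s\in\mathbb R$. Their $\ell_1$ norm is at least $\frac13+\frac23|s|$, with equality at $s=0$. So $\|w^*\|_1=1/3$ and $\|w_\infty\|_1\ge7/15$. ∎

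### A.3 Proof of Theorem 2

For $0<b\le1/8$, take $\alpha_0=e^{-1/(2b^2)}$ and
$$X_1=\begin{pmatrix}1&0&0\\0&0&0\\0&0&1/4\end{pmatrix},\qquad X_2=\begin{pmatrix}1/2&b&0\\b&0&0\\0&0&1/4\end{pmatrix}.$$
The matrix $4e_3e_3^\top$ interpolates and has nuclear norm $4$. After rescaling time, $\dot W=ZW+WZ$ with $Z=r_1X_1+r_2X_2$, and $W$ stays positive definite. With $s=r_1+r_2/2$,
$$\dot W_{11}=2sW_{11}+2br_2W_{12},\qquad \dot W_{12}=sW_{12}+br_2(W_{11}+W_{22}),$$
$$\dot W_{22}=2br_2W_{12},\qquad \dot W_{33}=\tfrac12(r_1+r_2)W_{33}.$$
In particular, $W_{12}\ge0$ for as long as $r_2\ge0$.

**Step 1: the initial period.** Here $\dot W_{11}\ge\dot W_{22}\ge0$, so $W_{12}\le\sqrt{W_{11}W_{22}}\le W_{11}$. Hence
$$u_1-u_2=\tfrac12W_{11}-2bW_{12}\ge\tfrac14W_{11}\ge\tfrac14\alpha^2,$$
which gives (T1). Also $\frac d{dt}\log W_{11}\ge r_1+r_2=2\frac d{dt}\log W_{33}$. Therefore $W_{33}(t_1)\le\alpha\sqrt{W_{11}(t_1)}\le\alpha$.

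The coefficient of $r_2$ in $\dot u_1$ and the coefficient of $r_1$ in $\dot u_2$ both equal $W_{11}+2bW_{12}+W_{33}/8$. This is positive up to and including any first exit time from the quadrant. That is all the argument needs from (T2), so (5) holds.

**Step 2: $W_{33}$ stays small.** Let $h=W_{12}/\sqrt{W_{11}}\ge0$. Direct differentiation gives
$$\dot h=br_2\,\frac{W_{11}+W_{22}-W_{12}^2/W_{11}}{\sqrt{W_{11}}}\ge br_2\sqrt{W_{11}} .$$
For $t\ge t_1$, the inequalities $u_1\ge1\ge u_2$ give $W_{11}\le2$ and $W_{12}\le W_{11}/(4b)$. Hence $h\le1/(2b)$.

For as long as $W_{33}\le1$, the inequality $u_1\ge1$ gives $W_{11}\ge3/4$. Then $\dot h\ge br_2/2$, and so $\int_{t_1}^t r_2\le1/b^2$. Since $r_1\le0$, we obtain $W_{33}\le\alpha e^{1/(2b^2)}<1$. Thus $W_{33}$ never reaches $1$.

**Step 3: the limit.** In the limit $W_{11}\ge3/4$, and $u_1=u_2$ gives $W_{12}=W_{11}/(4b)$. Therefore
$$\|W_\infty\|_*\ge W_{22}\ge W_{12}^2/W_{11}\ge 3/(64b^2).$$
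This exceeds $4K$ when $b$ is small. ∎

## Appendix B: Steepest Descent on the Coupled Losses

Both proofs turn a lower bound on the gradient into a bound on the path length, a standard device (see Gupta et al., 2021). For every $r$,
$$\|X^\top r\|_\star\ge|\langle r,Xw^*\rangle|/\|w^*\|=|\langle r,y\rangle|/\|w^*\|. \tag{6}$$

**Proof of Theorem 3.** The chain rule for convex functions and (1) give $\frac d{dt}L_\rho=-\|\dot w\|^2$ almost everywhere. Hence $\int_0^\infty\|\dot w\|^2\le\varepsilon$.

At inner times, (4) and (6) give $\|\dot w\|\ge\varepsilon/\|w^*\|$. The length traveled at these times is at most $\frac{\|w^*\|}\varepsilon\int\|\dot w\|^2\le\|w^*\|$.

At outer times, $r=y-Xw$ lies in the range of $X$, so $\|\dot w\|\ge\sigma\sqrt{2L_\rho}$. Until the flow stops, this gives $-\frac d{dt}\sqrt{2L_\rho}\ge\sigma\|\dot w\|$. The length traveled at these times is at most $\sqrt{2\varepsilon}/\sigma$.

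The path has finite length, so it converges. If the limiting loss were positive, the two lower bounds would keep the speed bounded away from zero, which is impossible. ∎

**Proof of Proposition 4.** Write $y-Xw=sy+v$ with $v\perp y$. Then $2Q_\rho=2\varepsilon s^2+|v|^2$ and $r=2\varepsilon sy+v\in\operatorname{range}X$. The quantity $G=\|X^\top r\|_\star$ is at least $2\varepsilon|s|/\|w^*\|$ by (6), and it is at least $\sigma|v|$. Hence
$$2Q_\rho\le A^2G^2,\qquad\text{where } A^2=\|w^*\|^2/(2\varepsilon)+\sigma^{-2}.$$
Let $\kappa=1-\eta B^2/2$ and $q_k=Q_\rho(Xw_k)$. Since $\nabla^2Q_\rho\preceq I$, we have $q_k-q_{k+1}\ge\kappa\eta G_k^2$. Thus $q_k\to0$ geometrically, and while $q_k>0$,
$$\sqrt{2q_k}-\sqrt{2q_{k+1}}\ge\frac{q_k-q_{k+1}}{\sqrt{2q_k}}\ge\frac\kappa A\|w_{k+1}-w_k\|.$$
Summing and using $q_0=\varepsilon$ bounds the path length by $A\sqrt{2\varepsilon}/\kappa$. ∎

## Appendix C: Gradient Descent on Factorized Parameterizations

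We derive Theorems 5 and 6 from one proposition. Its proof has three parts: gradient inequalities that hold at every width, the direction selected near the origin, and the rest of the trajectory.

### C.1 Setting

Assume Property 2. Let $\mathcal H=L^2([0,1];\mathbb R^D)$, with norm $\|\cdot\|$, and let $\Phi(\theta)=\int_0^1\phi(\theta(s))\,ds$. Networks of finite width correspond to functions with finitely many values. We have
$$|\Phi(\theta)|\le\tfrac\beta2\|\theta\|^2,\qquad\|D\Phi(\theta)\|\le\beta\|\theta\|,$$
and $D\Phi$ is $\beta$-Lipschitz. Also $R^*=\inf\{\|\theta\|^2:\Phi(\theta)=y\}>0$. Define
$$f=L_\rho\circ\Phi,\qquad F=m\circ\Phi,\qquad E=\varepsilon-f .$$
By (3), $E\le F$, with equality at inner states. At those states, descent on $f$ coincides with the *ascent flow*
$$\dot\theta=D\Phi(\theta)^*r,\qquad r\in\partial m(\Phi(\theta)), \tag{7}$$
where $\partial m$ is the superdifferential. Every such $r$ satisfies (4). We consider (7) on all of $\mathcal H$. It commutes with multiplication by positive scalars.

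Let $v,v'$ be velocities allowed by (7) at $\theta,\theta'$. Using $|r|\le2$, Taylor's formula for $\Phi$ and concavity of $m$, we get
$$\|v\|\le2\beta\|\theta\|,\qquad \langle v-v',\theta-\theta'\rangle\le2\beta\|\theta-\theta'\|^2. \tag{8}$$
The function $\beta\|\theta\|^2-F$ is convex, being the maximum over $|r-y|\le\rho$ of the convex functions $\beta\|\theta\|^2-\langle r,\Phi(\theta)\rangle$. By Fact 2 in Appendix D, (7) has a unique solution, and $\dot F=\|\dot\theta\|^2$. The same fact and (3) give the gradient flow of $f$. Both flows exist for all time, because $r$ stays bounded along them.

Put $\omega=\theta/\|\theta\|$ and $\gamma=F(\omega)$. Euler's identity gives $\frac d{dt}\log\|\theta\|^2=4\gamma$ along (7). Wherever $\Phi(\theta)\ne0$, it also gives
$$\dot\omega=\nabla F(\omega)-2\gamma\omega,\qquad\dot\gamma=\|\dot\omega\|^2. \tag{9}$$
This is the analogue of the margin monotonicity of Lyu and Li (2020). We say that $\bar\theta$ *escapes* if the solution of (7) from $\bar\theta$ reaches a point with $F>0$.

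**Proposition 7.** *There are $C,a>0$ and $\rho_0<1$, depending only on $\phi$ and $y$, such that the following holds. Let $\rho\in[\rho_0,1)$, and suppose that $\bar\theta$ escapes and that its law has full support in $\mathbb R^D$. Then there are $\delta,\alpha_0,\eta_0>0$, depending on $\bar\theta$ only through its law, with this property. If $\|\theta_0-\bar\theta\|\le\delta$, $0<\alpha\le\alpha_0$ and $0<\eta\le\eta_0$, then gradient flow and gradient descent on $f$ from $\alpha\theta_0$ converge to interpolants with $\|\theta_\infty\|^2\le(1+C\varepsilon^a)R^*$.*

### C.2 Gradient inequalities at every width

Carathéodory's theorem is commonly used to reproduce the predictions of a wide network with few neurons (Rosset et al., 2007). We use it to reproduce the gradient norm as well.

**Lemma 8.** *Each of the following holds for some $c,\delta_0>0$ and $a\in(0,1)$.*

*(a) Let $f_0=\frac12|\Phi-y|^2$. If $\|\theta\|^2\le3R^*$ and $f_0(\theta)\le\delta_0$, then $\|\nabla f_0(\theta)\|\ge cf_0(\theta)^{1-a}$.*

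*(b) Fix $\rho$, $b>0$ and $v\in\mathbb R$. If $\|\omega\|=1$, $|\Phi(\omega)|\ge b$ and $|F(\omega)-v|\le\delta_0$, then $\|\nabla F(\omega)-2F(\omega)\omega\|\ge c|F(\omega)-v|^{1-a}$.*

*Proof.* The map $P(z)=(|z|^2,\ \phi(z),\ D\phi(z)D\phi(z)^\top)\in\mathbb R^n$ is continuous and 2-homogeneous, where $n=1+N+N^2$. For $\theta\neq0$, the integral
$$\int_0^1 P(\theta(s))\,ds=(\|\theta\|^2,\ u,\ K)$$
is $\|\theta\|^2$ times the mean of a probability measure on the compact set $P(S^{D-1})$. By Carathéodory's theorem and homogeneity, it equals $\sum_{j=0}^nP(z_j)$ for some $z_0,\dots,z_n$.

Every quantity in the lemma is a function of this triple. Indeed, the squared gradient norms are $(y-u)^\top K(y-u)$ in (a) and $r^\top Kr-4m(u)^2$ in (b), where $r=y-\rho u/|u|$. The same formulas hold for the finite-dimensional model $\Phi_n(z_0,\dots,z_n)=\sum_j\phi(z_j)$. It therefore suffices to prove the inequalities for that model.

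For (a), apply Fact 1 to $\frac12|\Phi_n-y|^2$ on the ball $\sum_j|z_j|^2\le3R^*$. For (b), apply it to $m(\Phi_n)/\sum_j|z_j|^2$ on the part of the unit sphere where $|\Phi_n|\ge b$. ∎

### C.3 The direction selected near the origin

**Lemma 9.** *Let $\theta(t)$ solve (7), and suppose that the law of $\theta(0)$ has full support. If $|\Phi(\omega(t))|\ge b>0$ for all large $t$, then $\gamma(t)$ converges to a limit $\gamma_\infty\ge(1-\rho)/R^*$.*

*Proof.* **Step 1: the residual converges.** By (9), $\gamma$ is eventually nondecreasing. It is bounded, so it has a limit $\gamma_\infty$. If $\gamma$ reaches this limit at a large finite time, then $\omega$ stops. Otherwise Lemma 8(b), with $v=\gamma_\infty$, gives
$$-\tfrac d{dt}(\gamma_\infty-\gamma)^a\ge ac\|\dot\omega\|$$
for large $t$. In both cases $\omega$ has finite length and converges in $\mathcal H$. Hence $r(t)=y-\rho\,\Phi(\omega)/|\Phi(\omega)|$ converges to some $\bar r$.

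Let $g=\langle\bar r,\phi\rangle$, and let $\lambda$ be its maximum on $S^{D-1}$. For any interpolant $\theta'$, (4) gives $1-\rho\le\langle\bar r,y\rangle\le\lambda\|\theta'\|^2$. Thus $\lambda\ge(1-\rho)/R^*$, and it remains to show that $\gamma_\infty\ge\lambda$.

**Step 2: no direction grows faster than the whole network.** This step follows the argument of Chizat and Bach (2018, 2020). Suppose that $\gamma_\infty<\lambda$. By Fact 1, applied to $g(z)/|z|^2$, we can choose a regular value $v\in(\gamma_\infty,\lambda)$ of $g$ on the sphere.

Choose $r(t)$ measurably and put $g_t=\langle r(t),\phi\rangle$. Each neuron solves the Lipschitz equation $\dot z=\nabla g_t(z)$. The flow maps of this equation are homeomorphisms of $\mathbb R^D$, so the law of $\theta(t)$ has full support at all times. The direction $\hat z=z/|z|$ follows the spherical gradient $\nabla_Sg_t$, and $\frac d{dt}\log|z|^2=4g_t(\hat z)$.

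We have $g_t\to g$ in $C^1(S^{D-1})$. Hence there is a $t_0$ such that $\langle\nabla_Sg,\nabla_Sg_t\rangle>0$ on the compact level set $\{g=v\}$ for all $t\ge t_0$. A neuron with $g(\hat z)>v$ at time $t_0$ therefore keeps this property. Such neurons have positive measure, so
$$\liminf_{t\to\infty}t^{-1}\log\|\theta(t)\|^2\ge4v .$$
But $t^{-1}\log\|\theta(t)\|^2\to4\gamma_\infty<4v$, a contradiction. ∎

### C.4 The rest of the trajectory

The trajectory may cross between inner and outer states many times. The next lemma bounds the total margin lost.

**Lemma 10.** *There are $C,a,\eta_1>0$ and $\rho_0<1$, depending only on $\phi$ and $y$, such that the following holds for $\rho\in[\rho_0,1)$. From any $\theta\neq0$ with $E(\theta)\ge\varepsilon\|\theta\|^2/R^*$, gradient flow on $f$ converges to an interpolant with $\|\theta_\infty\|^2\le(1+C\varepsilon^a)R^*$. So does gradient descent with step-size $0<\eta\le\eta_1$.*

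*Proof.* Take $c,\delta_0,a$ from Lemma 8(a), which does not involve $\rho$, and put $C_0=32\sqrt\beta/(ac)$. Choose $\rho_0\ge1/2$ so that $\rho\geq\rho_0$ implies $\varepsilon\le\delta_0$ and $C_0\varepsilon^a<\log2$. Define
$$J=\log\frac{\|\theta\|^2}{E(\theta)},\qquad \mathcal S=\Big\{\theta\ne0:\ E(\theta)\ge\frac{\varepsilon\|\theta\|^2}{2R^*}\Big\}.$$
We always have $E\le\varepsilon$ and $E\le F\le(1-\rho)|\Phi|\le2\varepsilon|\Phi|$. So on $\mathcal S$,
$$\|\theta\|^2\le2R^*,\qquad f\le\varepsilon,\qquad|\Phi(\theta)|\ge\|\theta\|^2/(4R^*). \tag{10}$$
At outer states, $\frac12\le|\Phi|\le\frac\beta2\|\theta\|^2$ gives $\|\theta\|\ge\beta^{-1/2}$.

Initially $J\le\log(R^*/\varepsilon)$. We will show that, while the trajectory is in $\mathcal S$, the total increase of $J$ is at most $C_0\varepsilon^a$. This is less than $\log 2$, so the trajectory never leaves $\mathcal S$, and at all times
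$$\|\theta\|^2=Ee^J\le R^*e^{C_0\varepsilon^a}\le(1+2C_0\varepsilon^a)R^* .$$
If $f$ reaches zero the trajectory stops, so assume that $f>0$.

**Step 1: gradient flow.** At inner times $J=-\log\gamma$, which is nonincreasing by (9). At outer times, since $E$ is nondecreasing, $\dot J\le2\sqrt\beta\|\dot\theta\|$. Lemma 8(a) gives $-\frac d{dt}f^a\ge ac\|\dot\theta\|$ at these times. The length traveled at outer times is thus at most $\varepsilon^a/(ac)$, which proves the bound on $J$.

**Step 2: gradient descent.** By (10), there are $\kappa\in(0,1)$ and $\Lambda$, depending only on $\beta$ and $R^*$, with the following property. On the ball of radius $\kappa\|\theta\|$ about any $\theta\in\mathcal S$, both $\nabla f$ and $\nabla F$ are $\Lambda$-Lipschitz and bounded by $\Lambda\|\theta\|$. To see this, note that for small $\kappa$ we have $|\Phi|\ge\|\theta\|^2/(8R^*)$ on the ball. There $r$ is bounded and $O(1/\|\theta\|)$-Lipschitz, while $\|D\Phi\|=O(\|\theta\|)$.

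Let $\theta^+=\theta-\eta\nabla f(\theta)$, and let $G,G^+$ be the gradient norms at $\theta,\theta^+$. For small enough $\eta_1$, the step stays in this ball, $\|\theta^+\|^2\le3R^*$, and
$$\tfrac\eta2G^2\le f(\theta)-f(\theta^+)\le2\eta G^2,\qquad G/2\le G^+\le2G .$$

*Suppose both endpoints are inner.* Write $\nabla F(\omega)=2\gamma\omega+\zeta$ with $\zeta\perp\omega$. Then $\theta^+$ is a positive multiple of $\omega+\eta'\zeta$, where $\eta'=\eta/(1+2\eta\gamma)$. Since $0<\gamma\le\beta/2$, for small $\eta_1$ we have
$$F(\omega+\eta'\zeta)\ge\gamma+\eta'(1-\Lambda\eta'/2)\|\zeta\|^2\ge\gamma\,\|\omega+\eta'\zeta\|^2 .$$
So $J$ does not increase.

*Suppose some endpoint is outer.* We claim that $G\ge\frac c4f(\theta)^{1-a}$. If $\theta$ is outer, this follows from Lemma 8(a). If $\theta^+$ is outer, then $(G^+)^2\le6\beta^2R^*f(\theta^+)$. For small $\eta_1$ this gives $f(\theta)\le f(\theta^+)+8\eta(G^+)^2\le2f(\theta^+)$. The claim then follows from $G\ge G^+/2$ and Lemma 8(a) at $\theta^+$.

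By the claim and concavity of $s\mapsto s^a$,
$$f(\theta)^a-f(\theta^+)^a\ge af(\theta)^{a-1}\tfrac\eta2G^2\ge\tfrac{ac}8\|\theta^+-\theta\|.$$
These steps therefore have total length at most $8\varepsilon^a/(ac)$. In each of them $\|\theta\|\ge\frac12\beta^{-1/2}$, so $J$ increases by at most $4\sqrt\beta\|\theta^+-\theta\|$. Induction over the steps proves the bound on $J$.

**Step 3: convergence.** At inner states, Euler's identity gives $\|\nabla f\|\ge2E/\|\theta\|$. This is bounded away from zero, because $E$ is positive and nondecreasing and $\|\theta\|^2\le2R^*$. The squared gradient norms have a finite integral or sum. So the trajectory spends finite time, and travels finite length, at inner states.

The total length is therefore finite, and the trajectory converges. If the limit of $f$ were positive, Lemma 8(a) would bound the gradient away from zero at outer states too, which is impossible. ∎

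### C.5 Remaining steps

**Proof of Proposition 7.** Follow (7) from $\bar\theta$. Once $F$ is positive it stays positive, and $\gamma$ is then nondecreasing. Since $|\Phi(\omega)|\ge\gamma$, Lemma 9 applies. As $1-\rho>\varepsilon$, there is a time $T$ with $\gamma(T)>\varepsilon/R^*$.

By (8) and Grönwall's inequality, the ascent flow from $\theta_0$ stays within $O(\delta)$ of this solution on $[0,T+1]$. Now let $\tilde\theta$ be the piecewise linear interpolation of the Euler scheme for (7) from $\theta_0$. By (8), it stays in a fixed ball on $[0,T+1]$ and is within $O(\eta)$ of its latest iterate. Applying (8) at that iterate gives
$$\tfrac d{dt}\|\tilde\theta-\theta\|^2\le8\beta\|\tilde\theta-\theta\|^2+O(\eta).$$
The error is thus $O(\delta+\sqrt\eta)$.

For small $\delta$ and $\eta_0\le\eta_1$, both the flow and the scheme therefore reach a point with $\gamma>\varepsilon/R^*$ while staying in a fixed ball. For small $\alpha_0$, the ball scaled by $\alpha$ contains only inner states. By scale invariance, descent on $f$ from $\alpha\theta_0$ follows the scaled path, and it reaches a point satisfying the hypothesis of Lemma 10.

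Finally, the law of the solution of (7) is determined by its initial law. Hence all constants depend on $\bar\theta$ only through its law. ∎

**Proof of Theorem 6.** Let $\bar\theta$ have the law of $\bar z_1$, so that $F(\bar\theta)=0$. If $\bar\theta$ did not escape, $\dot F=\|\dot\theta\|^2$ would force the flow to be constant. Then $D\Phi(\bar\theta)^*r=0$ for some $r$ satisfying (4). Full support and Euler's identity would give $\langle r,\phi\rangle\equiv0$. This implies $\langle r,y\rangle=0$, contradicting (4). So $\bar\theta$ escapes.

Almost surely, the empirical law of $\bar z_1,\dots,\bar z_M$ converges to the law of $\bar z_1$ in the 2-Wasserstein distance. For large $M$, the two laws can therefore be realized as $\theta_0,\bar\theta\in\mathcal H$ at distance at most $\delta$. Proposition 7 applies. ∎

**Proof of Theorem 5 and Remark 2.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$, defined on $[0,1]$.

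*Asymmetric case.* Take $\phi(z,z')_n=z^\top X_nz'$. The map $(U,V)\mapsto(U\xi,V\xi)$ is an isometry from the Frobenius norm into $\mathcal H$. It preserves predictions and commutes with the dynamics. A full rank initialization is mapped to a function whose law has full support.

A balanced factorization of an optimal $W^*$ gives $R^*\le2\|W^*\|_*$. Moreover, $2\|UV^\top\|_*\le\|U\|_F^2+\|V\|_F^2$ for all $U,V$. So the theorem follows from Proposition 7 once we verify escape.

For this we use the conserved imbalance of the factors, as in Min et al. (2021). With $Z=\sum_nr_nX_n$, equation (7) reads $\dot U=ZV$ and $\dot V=Z^\top U$. Hence $H=U^\top U-V^\top V$ is constant. By full rank and Sylvester's law of inertia, $H$ has $d_1$ positive eigenvalues. Let $\lambda$ be the least of them. From $U^\top U\succeq H$ we get $UU^\top\succeq\lambda I$ at all times. Since $\langle Z,W^*\rangle=\langle r,y\rangle\ge1-\rho$,
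$$\dot F\ge\|Z^\top U\|_F^2\ge\lambda(1-\rho)^2/\|W^*\|_F^2 .$$
So $F$ becomes positive.

*Symmetric case.* Take $\phi(z)_n=z^\top X_nz$ and the isometry $U\mapsto U\xi$. Then $\|\theta\|^2=\|UU^\top\|_*$, and $R^*$ is the least nuclear norm of a p.s.d. interpolant. Again only escape needs to be checked.

If $\bar\theta$ does not escape, then $\|\theta\|$ is nonincreasing along (7). For all small $\alpha$, gradient flow on $f$ then stays at inner states, with $f\ge\varepsilon$ forever. The proviso excludes this.

It remains to verify escape in the two cases of Remark 2. If some combination of the $X_n$ is positive definite, then $|\Phi|$ is bounded away from zero on the unit sphere, and Lemma 9 gives $\gamma_\infty>0$. On the dataset of Theorem 2, (4) bounds $r_1+r_2$ below by a positive constant. So $W_{33}$ grows exponentially along (7), and $\|\theta\|$ cannot be nonincreasing. ∎

## Appendix D: Preliminaries

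**Fact 1 (Łojasiewicz inequality; Kurdyka, 1998; Bolte et al., 2007).** Let $h$ be a $C^1$ semialgebraic function on an open subset of a Euclidean space. Let $\mathcal K$ be a compact subset of its domain, and let $v\in\mathbb R$. There are $c,\delta_0>0$ and $a\in(0,1)$ such that $|\nabla h(x)|\ge c|h(x)-v|^{1-a}$ for all $x\in\mathcal K$ with $|h(x)-v|\le\delta_0$. In particular, $h$ has finitely many critical values on $\mathcal K$.

**Fact 2 (Subgradient flows; Brézis, 1973).** On a Hilbert space, let $h$ be the sum of a continuous convex function and a function whose gradient is Lipschitz on bounded sets. From each initial point, the inclusion $\dot\theta\in-\partial h(\theta)$ has a unique locally absolutely continuous solution, which continues for as long as it stays bounded. Along it, $\frac d{dt}h(\theta)=-\|\dot\theta\|^2$ almost everywhere.
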